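\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A robust preconditioner for three-dimensional discontinuous Galerkin
discretizations in Isogeometric Analysis with non-matching knot vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We consider diffusion problems on three-dimensional multi-patch domains,
discretized with tensor-product splines that are coupled by the symmetric
interior penalty method. Suppose that the patches meet face to face, that their
parameterizations agree on the interfaces, and that they use a common spline
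degree $p$. The knot vectors are arbitrary and may be unrelated across the
interfaces. We construct a preconditioner with one coarse unknown per patch
whose condition number is bounded in terms of the distortion of the geometry
functions alone. The bound is independent of the degree, the knots, the number
of patches, the jumps of the patchwise constant diffusion coefficient, and the
penalty parameters above their stability threshold. If there are at most $n$
basis functions per direction and boundedly many patches per vertex, one
application takes a coarse solve and $O(p\,n^3(1+\log(p/\hh_{\min})))$
operations per patch, where $\hh_{\min}$ is the smallest knot span. Different
degrees on different patches enter the bound through an explicit factor. For
T-junctions, non-matching parameterizations and arbitrary degrees, we give a
second preconditioner with a uniform bound. Its cost is higher and grows with
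the square root of the penalty.

\section{Introduction}
\label{sec:1}

Isogeometric Analysis (IgA)~\cite{HCB} discretizes partial differential
equations with the splines of computer aided design. Realistic domains consist
of many patches, and one would like to choose the knots of each patch without
regard to its neighbors. The Symmetric Interior Penalty discontinuous Galerkin
(SIPG) method~\cite{Arnold} permits this. On a single patch, the Fast
Diagonalization (FD) method~\cite{LRT,SangalliTani} gives a condition number
that depends only on the geometry function. We ask whether this property
survives the coupling of non-matching patches.

The best studied solvers in this setting are the Dual-Primal IsogEometric
Tearing and Interconnecting (IETI-DP) methods~\cite{Kleiss,HoferLanger}. For
planar domains, quasi-uniform grids and exact local solvers, Schneckenleitner
and Takacs~\cite{ST} proved a bound of order $p(1+\log p+\log(H/h))^2$, where
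$H$ is the patch size and $h$ the grid size. The multigrid analysis
in~\cite{Takacs} is planar as well, and it needs a number of smoothing steps
that grows like $p(\log p)^4$. For conforming discretizations, FD was used as
an inexact local solver in~\cite{Bosy}.

Our starting point is the paper~\cite{MSSTT} by Montardini, Sangalli,
Schneckenleitner, Takacs and Tani, who brought FD into the IETI-DP method for
SIPG. They prove a bound $C(p)(1+\log(H/h))^2$ in two dimensions and identify
two obstacles to going further. The first is the penalty of size $p^2/h$,
because of which their local preconditioner is not robust in $p$, either in
theory or in the experiments. The second is that three-dimensional problems
call for averages as primal degrees of freedom, and these disturb the tensor
structure.

For high-order finite elements, Schwarz methods on vertex stars are robust in
the degree~\cite{Pavarino}. Robust methods for discontinuous spaces are usually
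derived from a large continuous subspace, cf.~\cite{ASVZ}. The recent
work~\cite{LiZheng} treats one-irregular hexahedral meshes in this way, with a
polylogarithmic loss in $p$ and for quasi-monotone coefficients. This route is
closed here: if neighboring knot vectors have no interior knot in common, a
continuous function has a polynomial trace on the interface. The local problems
are a further difficulty. An interface carries $n^2$ unknowns, so a dense
factorization takes $O(n^6)$ operations. This is also the operation count given
in~\cite{BrubeckFarrell} for unstructured stars, while the faster inverse
in~\cite{HSF} needs a Cartesian star with matching spaces.

We overcome both obstacles from~\cite{MSSTT}, and also remove the logarithm and
the assumption of quasi-uniform grids. The results are the following.
\begin{itemize}
\item Let the patches meet face to face with matching parameterizations. For a
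common degree, the condition number depends only on the distortion of the
geometry functions (Theorem~\ref{thm:main}). This holds for all knot vectors,
all patchwise constant coefficients and all sufficiently large penalties. For
different degrees, there is an explicit additional factor.
\item If the number of patches per vertex is bounded, setting up and applying
this preconditioner take $O(pn^3)$ operations per patch up to logarithmic
factors, apart from a sparse coarse problem with one unknown per patch
(Theorem~\ref{thm:cost}). A product with the stiffness matrix on the parameter
domain, computed by sum factorization, has the same order.
\item For general interfaces and degrees, a simpler method with an inner
iteration on the interfaces also has a uniform bound
(Theorem~\ref{thm:general}). The number of inner steps grows with the square
root of the penalty.
\end{itemize}

Like IETI-DP, the main solver combines local Neumann problems with an energy
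minimizing primal basis. However, the local problems live on vertex stars and
there are no Lagrange multipliers. It rests on three observations. First, there
is a cut-off operator, bounded uniformly in $p$, that preserves all spline
spaces of degree $p$ at once and therefore commutes with the jumps. Second, if
the univariate eigenvalues are rounded to powers of two, all but
logarithmically many eigenfunctions can be chosen with vanishing boundary value
and mean. Third, after a hybridization of the penalty, most of the interface
operator is a concave function of a Kronecker sum. By subadditivity, it is then
equivalent to a Kronecker sum, whatever the two adjacent spaces are.

Several other ingredients are borrowed. Hybridization is standard,
cf.~\cite{CGL}. Splittings into a large part with tensor structure and a small
remainder are used in~\cite{HofreitherTakacs,MSSTT}, and the correction of FD
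by the Sherman--Morrison--Woodbury formula in~\cite{MSSTT}. Weighted Neumann
solves and their use for coarse spaces go back to~\cite{Mandel,Spillane}, and
our primal basis uses a penalized constraint as in~\cite{CEL}.

Section~\ref{sec:2} fixes the problem and the assumptions. The solver is
defined in Section~\ref{sec:3} and analyzed in Section~\ref{sec:4}. Its cost is
estimated in Section~\ref{sec:5}. Section~\ref{sec:6} treats general
interfaces, and Section~\ref{sec:7} lists what remains open.

\section{Preliminaries}
\label{sec:2}
\subsection{The model problem and its discretization}

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, divided into
non-overlapping patches $\Omega^{(k)}=G_k(\hO)$, $k=1,\dots,K$, of diameter
$H_k$. Here $\hO:=(0,1)^3$, and each $G_k$ is a piecewise smooth homeomorphism
of the closures. Given constants $\nu_k>0$ and $f\in L^2(\Omega)$, we seek
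$u\in H^1_0(\Omega)$ with
\[
\sum_{k=1}^K\nu_k\int_{\Omega^{(k)}}\nabla u\cdot\nabla v\dd x=\int_\Omega fv\dd x
\qquad\text{for all }v\in H^1_0(\Omega).
\]

\begin{assumption}\label{ass:geo}
There is a constant $C_1$ with $|\nabla G_k|\le C_1H_k$ and
$|(\nabla G_k)^{-1}|\le C_1/H_k$ in $\hO$ and on $\partial\hO$, for all $k$.
\end{assumption}

\begin{assumption}\label{ass:match}
The closures of two patches are disjoint or meet in a common vertex, edge or
face. On a common face, $G_\ell^{-1}\circ G_k$ is an isometry.
\end{assumption}

The second part of Assumption~\ref{ass:match} is made in~\cite{Takacs}, but not
in~\cite{MSSTT}. The whole assumption is dropped in Section~\ref{sec:6}. Common
faces are called interfaces and denoted by $F$. All other faces lie on
$\partial\Omega$.

For $i=1,2,3$, let $\mathcal S_i^{(k)}\subset H^1(0,1)$ be a spline space of
degree $p_k\ge1$ with an open knot vector. The positions of the interior knots
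and their multiplicities (at most $p_k$) are arbitrary. Let
$U_i^{(k)}\ne\{0\}$ be the subspace of functions that vanish at those end
points which correspond to faces on $\partial\Omega$. We set
\[
V^{(k)}:=U_1^{(k)}\otimes U_2^{(k)}\otimes U_3^{(k)},\qquad
V:=V^{(1)}\times\dots\times V^{(K)}.
\]
We identify a function on $\hO$ with its image on $\Omega^{(k)}$ and with its
vector of B-spline coefficients. The largest and smallest non-empty knot spans
of patch $k$ have the lengths $\hh_k$ and $\hh_{k,\min}$. Moreover,
\[
p:=\max_kp_k,\qquad q:=\min_kp_k,\qquad n:=\max_{k,i}\dim\mathcal S_i^{(k)},
\qquad\hh_{\min}:=\min_k\hh_{k,\min}.
\]

On the interface $F$ between the patches $k$ and $\ell$, let
$[v]:=v^{(k)}-v^{(\ell)}$, let $\{\partial_{\mathbf n}v\}$ be the average of the
derivatives along the outer normal of $\Omega^{(k)}$, and let $\nu_F$ be the
harmonic mean of $\nu_k$ and $\nu_\ell$. With penalty parameters $\sigma_F>0$,
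the SIPG bilinear form is
\begin{align*}
a_h(u,v)&:=d(u,v)-\sum_F\nu_F\int_F
\big(\{\partial_{\mathbf n}u\}[v]+\{\partial_{\mathbf n}v\}[u]\big)\dd s,\\
d(u,v)&:=\sum_k\nu_k\int_{\Omega^{(k)}}\nabla u\cdot\nabla v\dd x+r(u,v),
\qquad r(u,v):=\sum_F\sigma_F\int_F[u][v]\dd s.
\end{align*}
The form $d$ is a scalar product on $V$. Our aim is to precondition the matrix
$A$ of $a_h$.

\begin{assumption}\label{ass:pen}
We have $\frac12d(v,v)\le a_h(v,v)\le\frac32d(v,v)$ for all $v\in V$.
\end{assumption}

By the inverse trace inequality for polynomials and
$\nu_F\le2\min\{\nu_k,\nu_\ell\}$, this holds whenever
$\sigma_F\ge\delta\,\nu_F\max_{j\in\{k,\ell\}}p_j^2/(H_j\hh_{j,\min})$ with a
constant $\delta$ that depends only on $C_1$. We impose no upper bound on
$\sigma_F$.

\subsection{The energy on the parameter domain}

We write $a\lesssim b$ if $a\le cb$ with a constant $c$ that depends on nothing
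but $C_1$, and $a\eqsim b$ if $a\lesssim b\lesssim a$. Symmetric matrices are
compared as quadratic forms, and $\|v\|_M^2:=v^\top Mv$. The symbols
$(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$ on the unit interval, square or
cube, and $|\cdot|_1$ is the seminorm of $H^1(\hO)$.

With $\rho_k:=\nu_kH_k$ and $\tau_F:=\sigma_F|F|$, we define the matrix $D$ by
\begin{equation}\label{eq:D}
\|v\|_D^2:=\sum_k\rho_k\,|v^{(k)}|_1^2+\sum_F\tau_F\,\|[v]_F\|^2,
\end{equation}
where $[v]_F$ is the jump, pulled back to the unit square. A change of
variables and Assumptions~\ref{ass:geo} to~\ref{ass:pen} give
\begin{equation}\label{eq:AD}
A\eqsim D.
\end{equation}

\section{The solver}
\label{sec:3}
\subsection{Vertex stars and cut-off operators}

Let $\x$ be a vertex of a patch, possibly on $\partial\Omega$. We denote by
$\mathcal K(\x)$ and $\mathcal F(\x)$ the sets of patches and interfaces that
have $\x$ as a vertex. The local space is
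$V_\x:=\prod_{k\in\mathcal K(\x)}V^{(k)}$, and $u_\x$ is the restriction of
$u\in V$ to it. The local Neumann matrix $D_\x$ is defined by~\eqref{eq:D},
with the sums restricted to $\mathcal K(\x)$ and $\mathcal F(\x)$. The primal
degrees of freedom are the scaled patch averages
\[
(J_\x v)_k:=\rho_k^{1/2}\int_{\hO}v^{(k)}\dd x,\qquad k\in\mathcal K(\x).
\]
When working on the star of $\x$, we reflect the coordinates such that
$G_k(0)=\x$ for all $k\in\mathcal K(\x)$. The faces of patch $k$ at $\x$ are
then $F_i=\{x_i=0\}$, $i=1,2,3$. The two coordinate systems on an interface in
$\mathcal F(\x)$ agree up to an exchange of the two variables.

Let $Q$ be the $L^2(0,1)$-orthogonal projection onto the polynomials of degree
at most $q-1$. The univariate cut-off operator is
\begin{equation}\label{eq:T}
(Tv)(x):=(1-x)\,v(x)+(q+1)\int_0^x(v-Qv)\dd t .
\end{equation}
It does not depend on any knots. Patches of higher degree need a correction.
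With the $L^2$-orthogonal projection $Q_i^{(k)}$ onto
$\{w':w\in\mathcal S_i^{(k)}\}$, we set
\[
T_i^{(k)}:=T+E_i^{(k)},\qquad
(E_i^{(k)}v)(x):=(p_k-q)\int_0^x(v-Q_i^{(k)}v)\dd t .
\]
The operator $T_\x:V_\x\to V$ acts as
$T_1^{(k)}\otimes T_2^{(k)}\otimes T_3^{(k)}$ on each patch
$k\in\mathcal K(\x)$ and extends the result by zero. Lemma~\ref{lem:T} shows
that it maps into $V$.

\subsection{The local preconditioners}
\label{subsec:local}

We fix a vertex $\x$ and mostly omit it from the notation. We also omit the
index $k$ from univariate quantities. Let $s_i:=2\tau_{F_i}$ if $F_i$ is an
interface, and $s_i:=0$ otherwise. Face terms with $s_i=0$ are to be left out.

\paragraph{Rounding.}
Consider the eigenvalue problem $(u',v')=\lambda(u,v)$ on $U_i$. We keep the
eigenfunctions and replace each eigenvalue $\lambda>0$ by the power of two in
$[\lambda,2\lambda)$. This defines a bilinear form $\omega_i$ on $U_i$ with
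\begin{equation}\label{eq:round}
\|v'\|^2\le\omega_i(v,v)\le2\|v'\|^2 .
\end{equation}
Next, consider the Robin eigenvalue problem
\begin{equation}\label{eq:robin}
\rho_k\,\omega_i(\varphi,v)+s_i\,\varphi(0)v(0)=\mu\,(\varphi,v)
\qquad\text{for all }v\in U_i .
\end{equation}
Its eigenvalues are positive, since $s_i>0$ or all functions in $U_i$ vanish at
$0$. In each eigenspace of $\omega_i$, we choose an $L^2$-orthonormal basis of
the subspace given by
\[
\varphi(0)=0,\qquad\int_0^1\varphi\dd x=0 .
\]
These functions solve~\eqref{eq:robin}, and we call them \emph{passive}. We
complete them to an orthonormal basis $(\varphi_{i,a})_a$ of $U_i$ that
consists of eigenfunctions of~\eqref{eq:robin}, with eigenvalues $\mu_{i,a}$.
The added functions and their indices are called \emph{active}. Their number is
at most twice the number of distinct eigenvalues of $\omega_i$.

\paragraph{Hybridization.}
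For $F\in\mathcal F(\x)$ and each of its two directions $j=1,2$, let $Z_{F,j}$
be the sum of the two univariate spaces that the adjacent patches have in this
direction. Its dimension is at most $2n$. The space
$Z_F:=Z_{F,1}\otimes Z_{F,2}$ contains the traces from both sides, and we equip
it with an orthonormal tensor-product basis. Let $\omega^{(k)}$ be the form
$(\nabla u,\nabla v)$ on $V^{(k)}$ with the three univariate stiffness forms
replaced by $\omega_1,\omega_2,\omega_3$. For $v\in V_\x$ and
$z=(z_F)\in\prod_{F\in\mathcal F(\x)}Z_F$, we define
\begin{equation}\label{eq:e}
\begin{aligned}
e(v,z)&:=\sum_{k\in\mathcal K(\x)}\Big(\rho_k\,\omega^{(k)}(v^{(k)},v^{(k)})
+\sum_{i=1}^3s_i\,\big\|v^{(k)}|_{F_i}-z_{F_i}\big\|^2\Big)\\
&=:v^\top Rv-2v^\top Cz+z^\top\Sigma z .
\end{aligned}
\end{equation}
The matrix $R$ does not couple different patches. In the basis
$\varphi_{1,a}\otimes\varphi_{2,b}\otimes\varphi_{3,c}$, it is diagonal with
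the entries $\mu_{1,a}+\mu_{2,b}+\mu_{3,c}$.

\paragraph{The interface operator.}
We describe the contribution of an interface $F_3$ of patch $k$. The faces
$F_1$ and $F_2$ are treated in the same way. For $\lambda\ge0$, let
\begin{equation}\label{eq:m}
m(\lambda):=\min_{v\in U_3}\Big(\rho_k\,\omega_3(v,v)+\lambda\|v\|^2
+s_3(v(0)-1)^2\Big)
=s_3-s_3^2\sum_c\frac{\varphi_{3,c}(0)^2}{\lambda+\mu_{3,c}},
\end{equation}
and $m(\infty):=s_3$. We extend $(\varphi_{1,a})$ and $(\varphi_{2,b})$ to
orthonormal bases of the two factors of $Z_{F_3}$. The new indices are called
\emph{exterior}, and we assign the value $\mu=\infty$ to them. The coefficient
\[
z_{3,ab}:=(z_{F_3},\varphi_{1,a}\otimes\varphi_{2,b})
\]
is called \emph{coupled} if neither $a$ nor $b$ is exterior and at least one of
them is active. Otherwise it is called \emph{free}. These notions refer to
patch $k$; its neighbor expands the same function $z_{F_3}$ in another basis.
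We define matrices $\Phi$ and $N$ by adding the quadratic forms
\begin{align}
&\sum_{a,b}\big(m(\mu_{1,a})+m(\mu_{2,b})\big)\,z_{3,ab}^2
&&\text{to }z^\top\Phi z,\label{eq:Phi}\\
&\sum_{z_{3,ab}\text{ free}}\big(m(\mu_{1,a})+m(\mu_{2,b})
-m(\mu_{1,a}+\mu_{2,b})\big)\,z_{3,ab}^2
&&\text{to }z^\top Nz,\label{eq:N}
\end{align}
for all $k\in\mathcal K(\x)$ and all their interfaces at $\x$. We will see that
$N\ge0$. We replace the Neumann matrix $D_\x$ by $\widetilde D_\x$ and
regularize it with the averages:
\[
\widetilde D_\x:=R-C(\Sigma+N)^{-1}C^\top,\qquad
B_\x:=\widetilde D_\x+J_\x^\top J_\x .
\]
With
\[
R_J:=R+J_\x^\top J_\x,\qquad X:=R_J^{-1}C,\qquad
S_J:=\Sigma+N-C^\top R_J^{-1}C,
\]
the Sherman--Morrison--Woodbury formula gives
\begin{equation}\label{eq:Binv}
B_\x^{-1}=R_J^{-1}+XS_J^{-1}X^\top .
\end{equation}
Let $Y$ map $z$ to the list of the coupled coefficients of all patches in the
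star. Lemma~\ref{lem:structure} shows that $\Phi$ can be inverted by FD and
that $S_J=\Phi+Y^\top WY$ with an explicit matrix $W$. Therefore
\begin{equation}\label{eq:Sinv}
S_J^{-1}=\Phi^{-1}-\Phi^{-1}Y^\top\big(I+WY\Phi^{-1}Y^\top\big)^{-1}WY\Phi^{-1}.
\end{equation}

\paragraph{The volume term.}
The term $R_J^{-1}$ in~\eqref{eq:Binv} could be applied by FD in $O(n^4)$
operations. It is cheaper to replace it by a short sum of Kronecker products,
in the spirit of~\cite{Grasedyck}. Let $\mathsf M_i$ and $\mathsf A_i$ be the
banded matrices of
\[
(u,v)\qquad\text{and}\qquad(u',v')+(u,v)+\rho_k^{-1}s_i\,u(0)v(0)
\]
on $U_i$. Let $\mathcal T_k$ be the set of all $t=2^{-j}$, $j\in\mathbb Z$,
with $1\le t\lambda<2$ for an eigenvalue $\lambda$ of one of the three matrices
$\mathsf M_i^{-1}\mathsf A_i$. Let $P_R$ be block-diagonal with the blocks
\begin{equation}\label{eq:PR}
\rho_k^{-1}\sum_{t\in\mathcal T_k}t\,\bigotimes_{i=1}^3
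(\mathsf M_i+t\mathsf A_i)^{-1}\mathsf M_i(\mathsf M_i+t\mathsf A_i)^{-1},
\qquad k\in\mathcal K(\x).
\end{equation}
The local preconditioner is
\[
P_\x:=P_R+XS_J^{-1}X^\top .
\]

\subsection{The global preconditioner}

For $y\in\mathbb R^K$, let $y_\x$ be its restriction to $\mathcal K(\x)$. The
primal basis $\Psi:\mathbb R^K\to V$ is given by
\[
\Psi y:=\sum_\x T_\x B_\x^{-1}J_\x^\top y_\x .
\]
Here, $B_\x^{-1}J_\x^\top y_\x$ is the minimizer of
$\|v\|_{\widetilde D_\x}^2+|J_\x v-y_\x|^2$. The variation of the degrees is
measured by
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_k\,\max_{F\subset\partial\Omega^{(k)}}
\frac{\tau_F}{\rho_k}\,(p_k-q)^2\,\eta_k^3,
\qquad\eta_k:=\min\{\hh_k,1/p_k\}.
\end{equation}
If all patches have the same degree, then $\Lambda=0$. The preconditioner is
\begin{equation}\label{eq:P}
\mathcal P:=\Psi(\Psi^\top D\Psi)^{+}\Psi^\top
+\frac1{1+\Lambda}\sum_\x T_\x P_\x T_\x^\top .
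\end{equation}
The pseudoinverse covers the case that the columns of $\Psi$ are linearly
dependent. The coarse system is always consistent, and any of its solutions may
be used.

\subsection{The algorithm}

\begin{enumerate}
\item For each vertex, solve the univariate eigenvalue problems of
Section~\ref{subsec:local} and diagonalize the Kronecker factors of $\Phi$.
\item For each vertex, factorize $I+WY\Phi^{-1}Y^\top$ and the banded matrices
in~\eqref{eq:PR}.
\item Compute $\Psi$ from~\eqref{eq:Binv} and~\eqref{eq:Sinv}, and assemble
$\Psi^\top D\Psi$. This needs no iteration.
\item Solve the system with matrix $A$ by the conjugate gradient method,
preconditioned with $\mathcal P$.
\end{enumerate}

\section{Convergence analysis}
\label{sec:4}

We study the cut-off operators first and the local preconditioners afterwards.
The results are combined in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:T}
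Fix $k$ and $i$, and write $T_i=T_i^{(k)}$ and $E_i=E_i^{(k)}$. For
$v\in H^1(0,1)$, the following statements hold.
\begin{enumerate}
\item[(a)] $(T_iv)(0)=v(0)$ and $(T_iv)(1)=0$. The operator $T_i$ and its
counterpart for the reflected coordinate add up to the identity.
\item[(b)] $T_i$ maps $\mathcal S_i^{(k)}$ and $U_i^{(k)}$ into themselves.
\item[(c)] $\|Tv\|\le2\|v\|$, $\;\|T_iv\|\le3\|v\|$ and
$\|(T_iv)'\|\le\|v\|+3\|v'\|$.
\item[(d)] $\|E_iv\|\le(p_k-q)\,\eta_k\min\{\|v\|,\eta_k\|v'\|\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Q_i=Q_i^{(k)}$. The functions $v-Qv$ and $v-Q_iv$ have mean zero. This
gives the values at the end points. In the original coordinate, the counterpart
of $T_i$ maps $v$ to
\[
xv+(q+1)\int_x^1(v-Qv)\dd t+(p_k-q)\int_x^1(v-Q_iv)\dd t ,
\]
so the vanishing means also give the second claim in (a).

For (b), let $v\in\mathcal S_i^{(k)}$ and write
\[
T_iv=\Big((1-x)v+(p_k+1)\int_0^xv\dd t\Big)
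-(q+1)\int_0^xQv\dd t-(p_k-q)\int_0^xQ_iv\dd t .
\]
The last two terms belong to $\mathcal S_i^{(k)}$. In the bracket, the
coefficients of $x^{p_k+1}$ cancel on every knot span, and the bracket is at
least as smooth as $v$ at every knot. So it belongs to $\mathcal S_i^{(k)}$,
too. By (a), vanishing boundary values are preserved.

For the estimates, we use
\begin{equation}\label{eq:approx}
\|v-Qv\|\le\frac1{2q}\|v'\|,\qquad\|v-Q_iv\|\le\eta_k\|v'\| .
\end{equation}
Indeed, the coefficients $v_j$ of $v$ in the orthonormal Legendre basis satisfy
$\sum_jj(j+1)v_j^2\le\int_0^1x(1-x)|v'|^2\dd x\le\frac14\|v'\|^2$. This gives
the first bound. It also gives $\|v-Q_iv\|\le\|v'\|/(2p_k)$, because the range
of $Q_i$ contains the polynomials of degree $p_k-1$. This range even contains
the splines of degree $p_k-1$ and maximum smoothness on the given break points.
By~\cite[Theorem~1]{SMS}, such splines approximate $v$ in $L^2$ with an error
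of at most $\pi^{-1}\hh_k\|v'\|$, for every degree and all break points. This
proves~\eqref{eq:approx}.

Now let $\Pi$ be an orthogonal projection with
$\|v-\Pi v\|\le\epsilon\|v'\|$ for all $v\in H^1(0,1)$. For $w=v-\Pi v$ and
$g\in L^2(0,1)$, we have
\[
\Big(\int_0^xw\dd t,\,g\Big)=\Big(w,\,(I-\Pi)\int_x^1g\dd t\Big)
\le\epsilon\,\|w\|\,\|g\|,
\]
and hence $\|\int_0^xw\dd t\|\le\epsilon\|w\|$. The choice $\Pi=Q_i$ gives (d).
The choice $\Pi=Q$ and $q+1\le2q$ give $\|Tv\|\le2\|v\|$. Since
$(p_k-q)\eta_k\le1$, we obtain $\|T_iv\|\le3\|v\|$. The last bound in (c)
follows from~\eqref{eq:approx} and
\begin{equation}\label{eq:Tprime}
(T_iv)'=-v+(1-x)v'+(q+1)(v-Qv)+(p_k-q)(v-Q_iv).
\end{equation}
This finishes the proof.
\end{proof}

\begin{remark}
If $v$ is a polynomial of degree $q$, then $Tv$ is the Gauss--Lobatto
interpolant of $(1-x)v$, which is the cut-off used in~\cite{Pavarino}.
Formula~\eqref{eq:T} extends it to a bounded operator on $L^2(0,1)$ that
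preserves every spline space of degree $q$.
\end{remark}

\begin{lemma}\label{lem:pu}
We have $\sum_\x T_\x u_\x=u$ for all $u\in V$. For arbitrary $v_\x\in V_\x$,
\[
\Big\|\sum_\x T_\x v_\x\Big\|_D^2\lesssim(1+\Lambda)
\sum_\x\big(\|v_\x\|_{D_\x}^2+|J_\x v_\x|^2\big).
\]
\end{lemma}
\begin{proof}
On each patch, the first claim is the tensor product of three identities from
Lemma~\ref{lem:T}(a).

By the same lemma, $T_\x v$ has zero trace on all faces that do not contain
$\x$. So each term of~\eqref{eq:D} receives contributions from at most eight
vertices, and it suffices to estimate $\|T_\x v\|_D^2$ for a single
$v\in V_\x$. Lemma~\ref{lem:T}(c), applied in each direction, and the
Poincar\'e inequality on the cube give
\[
\rho_k|(T_\x v)^{(k)}|_1^2\lesssim\rho_k\big(|v^{(k)}|_1^2+\|v^{(k)}\|^2\big)
\lesssim\rho_k|v^{(k)}|_1^2+(J_\x v)_k^2 .
\]
Now let $F\in\mathcal F(\x)$ lie between the patches $k$ and $\ell$, say
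$F=F_3$ for patch $k$. The trace of $(T_\x v)^{(k)}$ on $F$ is
\[
(T_1\otimes T_2)\,v^{(k)}|_F=(T\otimes T)\,v^{(k)}|_F+g^{(k)},\qquad
g^{(k)}:=(E_1\otimes T_2+T\otimes E_2)\,v^{(k)}|_F .
\]
The operator $T\otimes T$ is the same for both patches. Thus
\begin{equation}\label{eq:commute}
[T_\x v]_F=(T\otimes T)[v]_F+g^{(k)}-g^{(\ell)},
\end{equation}
and the norm of the first term is at most $4\|[v]_F\|$. For a common degree,
the other two terms vanish.

In general, let $w$ be the result of applying $E_1$ to $v^{(k)}$ in the first
variable. Lemma~\ref{lem:T}(d) gives
$\|w\|\le(p_k-q)\eta_k^2\|\partial_1v^{(k)}\|$ and
$\|\partial_3w\|\le(p_k-q)\eta_k\|\partial_3v^{(k)}\|$. Hence
\[
\big\|w|_F\big\|^2\le\|w\|^2+2\|w\|\,\|\partial_3w\|
\le2(p_k-q)^2\eta_k^3\,|v^{(k)}|_1^2 .
\]
The same holds for $E_2$. With Lemma~\ref{lem:T}(c) and~\eqref{eq:Lambda}, we
get $\tau_F\|g^{(k)}\|^2\lesssim\Lambda\rho_k|v^{(k)}|_1^2$. Summing over the
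patches and interfaces of the star proves the claim.
\end{proof}

The next three lemmas hold for arbitrary degrees without any dependence on
$\Lambda$. Let $S:=\Sigma-C^\top R^{-1}C$, so that $z^\top Sz=\min_ve(v,z)$.

\begin{lemma}\label{lem:structure}
For every vertex $\x$, the following statements hold.
\begin{enumerate}
\item[(a)] $0\le N\le S$.
\item[(b)] $\Phi$ is block-diagonal. Its block for $F\in\mathcal F(\x)$ is
$\Theta_{F,1}\otimes I+I\otimes\Theta_{F,2}$ with symmetric and positive
definite matrices $\Theta_{F,j}$.
\item[(c)] $S_J=\Phi+Y^\top WY$ with a symmetric matrix $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
We minimize~\eqref{eq:e} patch by patch in the basis that diagonalizes $R$.
This gives $S=\sum_kS^{(k)}$ with $S^{(k)}\ge0$ and
\begin{equation}\label{eq:S}
z^\top S^{(k)}z=\sum_{i=1}^3s_i\|z_{F_i}\|^2
-\sum_{a,b,c}\frac{(Cz)_{abc}^2}{\mu_{1,a}+\mu_{2,b}+\mu_{3,c}} .
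\end{equation}
The last sum runs over the indices that are not exterior, and
\begin{equation}\label{eq:Cz}
(Cz)_{abc}=s_1\varphi_{1,a}(0)\,z_{1,bc}+s_2\varphi_{2,b}(0)\,z_{2,ac}
+s_3\varphi_{3,c}(0)\,z_{3,ab}.
\end{equation}
Let $z_{3,ab}$ be free. If $a$ or $b$ is exterior, this coefficient occurs only
in the first sum in~\eqref{eq:S}, with the weight $s_3=m(\infty)$. Otherwise,
$a$ and $b$ are both passive. Then the first two terms of~\eqref{eq:Cz} vanish
for every $c$. By~\eqref{eq:m}, the coefficient enters~\eqref{eq:S} in both
cases only through the term
\begin{equation}\label{eq:free}
m(\mu_{1,a}+\mu_{2,b})\,z_{3,ab}^2 .
\end{equation}
So $z^\top S^{(k)}z$ is the sum of the terms~\eqref{eq:free} over the free
coefficients of its interfaces, plus a quadratic form in the coupled
coefficients. The latter is non-negative, as one sees by setting the free
coefficients to zero.

By~\eqref{eq:m}, $m$ is a minimum of non-negative, non-decreasing affine
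functions of $\lambda$. So it is non-negative, non-decreasing and concave, and
it tends to $m(\infty)$. This implies
\[
m(\lambda+\lambda')\le m(\lambda)+m(\lambda')\le2\,m(\lambda+\lambda')
\qquad\text{for all }\lambda,\lambda'\in[0,\infty].
\]
Thus, each term of~\eqref{eq:N} lies between zero and~\eqref{eq:free}. This
proves (a).

The form~\eqref{eq:Phi} belongs to a Kronecker sum whose two factors have the
eigenfunctions $\varphi_{j,a}$ and the eigenvalues $m(\mu_{j,a})$, $j=1,2$.
These are positive, since the minimum in~\eqref{eq:m} is positive for
$\lambda>0$. Both patches at $F$ contribute such a Kronecker sum on the same
space $Z_{F,1}\otimes Z_{F,2}$. Adding the factors proves (b).

For (c), let $J^{(k)}$ be the row of $J_\x$ for patch $k$. The
Sherman--Morrison formula gives
\begin{equation}\label{eq:SJ}
z^\top S_Jz=z^\top(S+N)z+\sum_{k\in\mathcal K(\x)}
\frac{(J^{(k)}R^{-1}Cz)^2}{1+J^{(k)}R^{-1}(J^{(k)})^\top}.
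\end{equation}
On the free coefficients, the sum of~\eqref{eq:N} and~\eqref{eq:free} agrees
with~\eqref{eq:Phi}. So $S+N-\Phi$ involves only coupled coefficients. Passive
functions have mean zero, hence $J^{(k)}R^{-1}Cz$ involves $(Cz)_{abc}$ only if
$a$, $b$ and $c$ are all active. By~\eqref{eq:Cz}, it depends only on coupled
coefficients as well. This proves (c). The entries of $W$ can be read off
from~\eqref{eq:Phi}, \eqref{eq:S} and~\eqref{eq:SJ}.
\end{proof}

\begin{lemma}\label{lem:equiv}
We have $D_\x\le\widetilde D_\x\le4D_\x$.
\end{lemma}
\begin{proof}
By definition, $\|v\|_{\widetilde D_\x}^2=\min_z\big(e(v,z)+z^\top Nz\big)$.
Lemma~\ref{lem:structure}(a) gives $0\le z^\top Nz\le z^\top Sz\le e(v,z)$ for
all $v$ and $z$. Therefore
\[
\min_ze(v,z)\le\|v\|_{\widetilde D_\x}^2\le2\min_ze(v,z).
\]
The minimum of $e(v,\cdot)$ is attained if each $z_F$ is the average of the two
traces, which belongs to $Z_F$. Since $s_i=2\tau_{F_i}$, its value is
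\[
\sum_{k\in\mathcal K(\x)}\rho_k\,\omega^{(k)}(v^{(k)},v^{(k)})
+\sum_{F\in\mathcal F(\x)}\tau_F\|[v]_F\|^2 .
\]
By~\eqref{eq:round}, this lies between $\|v\|_{D_\x}^2$ and $2\|v\|_{D_\x}^2$.
\end{proof}

In particular, $B_\x$ is positive definite. So is $S_J$, because $B_\x$ and
$S_J$ are the two Schur complements of one symmetric matrix with the positive
definite diagonal blocks $R_J$ and $\Sigma+N$. Moreover,
$\det(I+WY\Phi^{-1}Y^\top)=\det S_J/\det\Phi\ne0$. This
justifies~\eqref{eq:Binv} and~\eqref{eq:Sinv}.

\begin{lemma}\label{lem:volume}
We have $P_\x\eqsim B_\x^{-1}$.
\end{lemma}
\begin{proof}
Since $XS_J^{-1}X^\top\ge0$, it suffices to show $P_R\eqsim R_J^{-1}$.
By~\eqref{eq:round} and the Poincar\'e inequality, the block of $R_J$ for patch
$k$ is equivalent to
\[
\rho_k\big(\mathsf A_1\otimes\mathsf M_2\otimes\mathsf M_3
+\mathsf M_1\otimes\mathsf A_2\otimes\mathsf M_3
+\mathsf M_1\otimes\mathsf M_2\otimes\mathsf A_3\big).
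\]
The inverse of this matrix and the matrix~\eqref{eq:PR} are both diagonal in
the tensor product of the $\mathsf M_i$-orthonormal eigenbases of
$\mathsf M_i^{-1}\mathsf A_i$. Up to the factor $\rho_k^{-1}$, their entries
for the eigenvalues $\lambda_1,\lambda_2,\lambda_3$ are
\[
\frac1{\lambda_1+\lambda_2+\lambda_3}\qquad\text{and}\qquad
\gamma:=\sum_{t\in\mathcal T_k}t\prod_{i=1}^3(1+t\lambda_i)^{-2}.
\]
Let $\lambda:=\max_i\lambda_i$. The term with $1\le t\lambda<2$ shows
$\gamma\ge3^{-6}/\lambda$. Summing over all powers of two, we obtain
$\gamma\le\sum_{t\lambda\le1}t+\sum_{t\lambda>1}(t\lambda^2)^{-1}\le4/\lambda$.
So both entries are equivalent to $1/\lambda$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:geo}, \ref{ass:match} and~\ref{ass:pen}, the matrix
$\mathcal P$ is symmetric and positive definite, and
\[
\kappa(\mathcal PA):=
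\frac{\lambda_{\max}(\mathcal PA)}{\lambda_{\min}(\mathcal PA)}
\lesssim1+\Lambda .
\]
In particular, if all patches have the same degree, then $\kappa(\mathcal PA)$
is bounded by a constant that depends only on $C_1$.
\end{theorem}
\begin{proof}
Let $u\in V$, and let $y\in\mathbb R^K$ be the vector of its scaled patch
averages, so that $y_\x=J_\x u_\x$ for all $\x$. Set
$w_\x:=B_\x^{-1}\widetilde D_\x u_\x$. The definition of $B_\x$ gives
$u_\x=B_\x^{-1}J_\x^\top y_\x+w_\x$. We apply $T_\x$, sum over the vertices and
use Lemma~\ref{lem:pu} to obtain
\begin{equation}\label{eq:decomp}
u=\Psi y+\sum_\x T_\x w_\x .
\end{equation}
So the ranges of $\Psi$ and of the $T_\x$ span $V$, and $\mathcal P$ is
positive definite. The variational formula for the inverse of an additive
Schwarz operator, cf.~\cite[Lemma~2.5]{ToselliWidlund}, and
Lemma~\ref{lem:volume} give
\begin{equation}\label{eq:asm}
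u^\top\mathcal P^{-1}u\eqsim
\min\Big(\|u_0\|_D^2+(1+\Lambda)\sum_\x\|v_\x\|_{B_\x}^2\Big).
\end{equation}
The minimum is taken over all decompositions $u=u_0+\sum_\x T_\x v_\x$ with
$u_0$ in the range of $\Psi$ and $v_\x\in V_\x$. By Lemmas~\ref{lem:pu}
and~\ref{lem:equiv},
\begin{equation}\label{eq:sum}
\Big\|\sum_\x T_\x v_\x\Big\|_D^2\lesssim(1+\Lambda)\sum_\x\|v_\x\|_{B_\x}^2 .
\end{equation}
With the triangle inequality, this shows $D\lesssim\mathcal P^{-1}$.

For the other direction, we insert~\eqref{eq:decomp} into~\eqref{eq:asm}. From
$0\le\widetilde D_\x\le B_\x$ and Lemma~\ref{lem:equiv}, we get
\[
\|w_\x\|_{B_\x}^2=u_\x^\top\widetilde D_\x B_\x^{-1}\widetilde D_\x u_\x
\le\|u_\x\|_{\widetilde D_\x}^2\le4\|u_\x\|_{D_\x}^2 .
\]
Each patch belongs to eight stars and each interface to four. Hence
$\sum_\x\|w_\x\|_{B_\x}^2\le32\|u\|_D^2$. By~\eqref{eq:decomp}
and~\eqref{eq:sum}, we also have
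$\|\Psi y\|_D^2\lesssim(1+\Lambda)\|u\|_D^2$. This shows
$\mathcal P^{-1}\lesssim(1+\Lambda)D$, and the claim follows
with~\eqref{eq:AD}.
\end{proof}

\begin{remark}\label{rem:degrees}
Suppose that $\sigma_F\le c\,\nu_kp_k^2/(H_k\hh_k)$ for every patch $k$ and all
its interfaces $F$. The usual penalty has this property if the grids are
quasi-uniform and neighbors have comparable grid sizes and degrees. Then
\[
\Lambda\lesssim c\,(p-q)^2\max_k\min\{1,p_k^2\hh_k^2\}.
\]
So the bound is also uniform if the degrees differ by a bounded amount, like
the degrees $p$ and $p+1$ in the experiments of~\cite{MSSTT}. It is uniform
without this restriction once $(p-q)p_k\hh_k\le1$ for all $k$.
\end{remark}

\section{Computational costs}
\label{sec:5}

We count operations in exact arithmetic. As is customary for FD, a symmetric
eigenvalue problem of size $n$ is counted as $O(n^3)$ operations. Let
\[
L:=1+\log(p/\hh_{\min}).
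\]
For quasi-uniform or algebraically graded knots, we have $L=O(\log n)$.

\begin{theorem}\label{thm:cost}
Let Assumption~\ref{ass:match} hold. The matrix $\Psi^\top D\Psi$ has size
$K\times K$ and $O(1)$ non-zero entries per row. Apart from solving systems
with this matrix, $\mathcal P$ requires per patch
\begin{itemize}
\item $O((p+L^3)\,n^3)$ operations for the setup,
\item $O(pL\,n^3)$ operations for one application, and
\item $O(n^3+L^2n^2)$ memory.
\end{itemize}
The constants depend only on the maximum number of patches that share a vertex.
\end{theorem}
\begin{proof}
There are at most $8K$ stars, so it suffices to consider one of them. Recall
that $p<n$.

\emph{Univariate quantities.} Gauss quadrature gives all univariate matrices in
$O(p^3n)$ operations. The eigenvalue problems and the orthonormal bases of the
spaces $Z_{F,j}$ take $O(n^3)$. The Poincar\'e--Friedrichs inequalities and the
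inverse inequality $\|v'\|\le2\sqrt3\,p^2\hh_{\min}^{-1}\|v\|$,
see~\cite[Theorem~3.91]{Schwab}, show that the non-zero eigenvalues of
$(u',v')$ lie in $[1,12p^4\hh_{\min}^{-2}]$. So there are $O(\min\{L,n\})$
active indices per direction, and $Y$ has $O(n\min\{L,n\})$ rows.

\emph{The matrix $P_R$.} The Robin term has rank one. By interlacing, all
eigenvalues of $\mathsf M_i^{-1}\mathsf A_i$ except the largest lie in
$[1,1+12p^4\hh_{\min}^{-2}]$. So $\mathcal T_k$ has $O(L)$ elements, however
large the penalty is. The banded factorizations take $O(Lp^2n)$ operations, and
an application takes $O(pLn^3)$.

\emph{The matrix $S_J^{-1}$.} Products with $Y$, $Y^\top$ and $\Phi^{-1}$
consist of $O(1)$ products of matrices of size $O(n)$ and take $O(n^3)$
operations. The matrix $W$ is obtained from its explicit entries in $O(L^2n^2)$
operations. It remains to form $Y\Phi^{-1}Y^\top$. On one interface, we use the
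eigenbases of $\Theta_{F,1}$ and $\Theta_{F,2}$, with eigenvalues $\theta_j$
and $\theta'_l$. We divide the rows of $Y$ into $O(L)$ groups, in each of which
one active index is fixed. Each group has the form $g^\top\otimes M$ or
$M\otimes g^\top$, with a vector $g$ and a matrix $M$ of size $O(n)$. Up to
symmetry, the block for two groups is one of
\begin{align*}
(g^\top\otimes M)\,\Phi^{-1}(\widetilde g\otimes\widetilde M^\top)
&=M\operatorname{diag}\Big(\sum_j\frac{g_j\widetilde g_j}{\theta_j+\theta'_l}\Big)_l
\,\widetilde M^\top,\\
(g^\top\otimes M)\,\Phi^{-1}(\widetilde M^\top\otimes\widetilde g)
&=M\Big(\frac{g_j\widetilde g_l}{\theta_j+\theta'_l}\Big)_{l,j}\widetilde M^\top .
\end{align*}
Each of these $O(L^2)$ blocks takes $O(n^3)$ operations. Forming and
factorizing $I+WY\Phi^{-1}Y^\top$ then takes $O(L^3n^3)$ operations and
$O(L^2n^2)$ memory. Afterwards, an application of~\eqref{eq:Sinv} takes
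$O(n^3+n^2\min\{L,n\}^2)=O(Ln^3)$ operations.

\emph{The matrix $X$.} By~\eqref{eq:Cz}, $(Cz)_{abc}$ vanishes unless one of
the three indices is active. In the eigenbasis, $R_J^{-1}$ is diagonal up to
one term of rank one per patch, which is supported on the triples of active
indices. So the non-zero coefficients of $Xz$ can be divided into $O(L)$
slices, in each of which one index is fixed. A slice is transformed to the
B-spline basis by two matrix products and one outer product. Hence $X$ and, by
transposition, $X^\top$ are applied in $O(Ln^3)$ operations. The same holds for
$R_J^{-1}J_\x^\top$ and, by~\eqref{eq:Binv}, for $B_\x^{-1}J_\x^\top$.

\emph{The operator $T_\x$.} By~\eqref{eq:Tprime}, the spline $w=T_iv$ is
determined by $w(1)=0$ and
\[
(w',\phi')=\big((1-x)v'+qv-(q+1)Qv,\,\phi'\big)
\qquad\text{for all }\phi\in\mathcal S_i^{(k)}\text{ with }\phi(1)=0 .
\]
The matrix on the left is banded. The one on the right is the sum of a banded
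matrix and a matrix of rank at most $q$. So $T_i$ is applied in $O(pn)$
operations, and $T_\x$ and $T_\x^\top$ in $O(pn^3)$.

\emph{The coarse problem.} Column $k$ of $\Psi$ is supported on the patches
that share a vertex with $\Omega^{(k)}$. It is computed in $O((p+L)n^3)$
operations and stored in $O(n^3)$ memory. Its product with $D$ takes $O(pn^3)$
operations by sum factorization. This gives the sparsity of $\Psi^\top D\Psi$
and the cost of its assembly. Adding all contributions finishes the proof.
\end{proof}

\section{General interfaces}
\label{sec:6}

We now drop Assumption~\ref{ass:match}. An interface is any set
$\partial\Omega^{(k)}\cap\partial\Omega^{(\ell)}$ of positive area, so that
T-junctions and unrelated parameterizations are allowed. To impose the boundary
condition as before, we assume that each face of a patch lies on
$\partial\Omega$ or meets it in a set of area zero.

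The penalty form $r$ has no tensor structure any more. We use instead that an
iteration on the interfaces is cheap. The following method combines the
non-overlapping Schwarz method of~\cite{FengKarakashian,AHS} with the condensed
form of FD from~\cite{HSF}. Let $\beta\ge1$ be a number with
\[
r(v,v)\le\beta\sum_k\rho_k\|v^{(k)}\|_{L^2(\partial\hO)}^2
\qquad\text{for all }v\in V .
\]
One can choose
$\beta\eqsim1+\max_k\max_{F\subset\partial\Omega^{(k)}}\sigma_FH_k/\nu_k$. We
define $\mathsf D$ and $\mathsf R$ by
\[
\|v\|_{\mathsf D}^2:=\sum_k\rho_k|v^{(k)}|_1^2+r(v,v),\qquad
\|v\|_{\mathsf R}^2:=\sum_k\rho_k\big(|v^{(k)}|_1^2
+\|v^{(k)}\|_{L^2(\partial\hO)}^2\big).
\]
Let the columns of $\Psi_0$ be the indicator functions of the patches without a
Dirichlet face, and let
\[
\mathsf P:=\beta^{-1}\mathsf R^{-1}
+\Psi_0(\Psi_0^\top\mathsf D\Psi_0)^{-1}\Psi_0^\top .
\]
The subindex $\mathrm I$ denotes the basis functions that vanish on the patch
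boundaries, and $\Gamma$ the remaining ones. With the Schur complement
$\mathsf S:=\mathsf D_{\Gamma\Gamma}-\mathsf D_{\Gamma\mathrm I}
\mathsf D_{\mathrm{II}}^{-1}\mathsf D_{\mathrm I\Gamma}$, we have
\begin{equation}\label{eq:block}
\mathsf D^{-1}=
\begin{pmatrix}\mathsf D_{\mathrm{II}}^{-1}&0\\0&0\end{pmatrix}
+\begin{pmatrix}-\mathsf D_{\mathrm{II}}^{-1}\mathsf D_{\mathrm I\Gamma}\\I\end{pmatrix}
\mathsf S^{-1}
\begin{pmatrix}-\mathsf D_{\Gamma\mathrm I}\mathsf D_{\mathrm{II}}^{-1}&I\end{pmatrix}.
\end{equation}
The preconditioner $\mathcal P_{\mathrm g}$ is obtained from~\eqref{eq:block} by
replacing $\mathsf S^{-1}$ with a fixed number of Chebyshev steps, started from
zero and preconditioned with $\mathsf P_{\Gamma\Gamma}$.

\begin{theorem}\label{thm:general}
In the setting of this section, let Assumptions~\ref{ass:geo}
and~\ref{ass:pen} hold. With $O(\sqrt\beta)$ Chebyshev steps, we have
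$\kappa(\mathcal P_{\mathrm g}A)\lesssim1$ for all degrees and knot vectors.
Each step requires $O(n^3)$ operations per patch, one product with the matrix
of $r$, and one solve with $\Psi_0^\top\mathsf D\Psi_0$. The rest of an
application of $\mathcal P_{\mathrm g}$ requires $O(n^4)$ operations per patch.
\end{theorem}
\begin{proof}
Since $\mathsf D\le\beta\mathsf R$, we have $\mathsf P\le2\mathsf D^{-1}$. For
$u\in V$, let $u_0$ be the average of $u^{(k)}$ over $\hO$ on each patch
without a Dirichlet face, and zero on the other patches. The trace and
Poincar\'e--Friedrichs inequalities on the cube give
$\|u-u_0\|_{\mathsf R}^2\le c\|u\|_{\mathsf D}^2$ with an absolute constant
$c$. Thus
\[
u^\top\mathsf P^{-1}u\le\|u_0\|_{\mathsf D}^2+\beta\|u-u_0\|_{\mathsf R}^2
\le2\|u\|_{\mathsf D}^2+3\beta\|u-u_0\|_{\mathsf R}^2
\le(2+3c\beta)\|u\|_{\mathsf D}^2 .
\]
As $(\mathsf D^{-1})_{\Gamma\Gamma}=\mathsf S^{-1}$, the spectrum of
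$\mathsf P_{\Gamma\Gamma}\mathsf S$ lies in $[(2+3c\beta)^{-1},2]$. So
$O(\sqrt\beta)$ Chebyshev steps for this interval define a symmetric matrix
between $\frac12\mathsf S^{-1}$ and $\frac32\mathsf S^{-1}$.
By~\eqref{eq:block}, we get $\kappa(\mathcal P_{\mathrm g}\mathsf D)\le3$. The
bound follows since $A\eqsim\mathsf D$.

On each patch, $\mathsf R$ and $\mathsf D_{\mathrm{II}}$ have the tensor
structure required by FD. So the solves with $\mathsf D_{\mathrm{II}}$ outside
the Chebyshev iteration take $O(n^4)$ operations. Within the iteration, we have
to apply $(\mathsf R^{-1})_{\Gamma\Gamma}$ and
$\mathsf D_{\Gamma\mathrm I}\mathsf D_{\mathrm{II}}^{-1}\mathsf D_{\mathrm I\Gamma}$.
In both cases, the right-hand side for FD is a sum of $O(1)$ tensor products of
a bivariate array with a univariate vector. Each of them is transformed to the
eigenbasis by two matrix products, one matrix-vector product and one outer
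product. This and the diagonal scaling take $O(n^3)$ operations. The return to
the boundary is the transposed operation. The stiffness part of
$\mathsf D_{\Gamma\Gamma}$ is applied within the same bound.
\end{proof}

For splines of maximum smoothness on quasi-uniform grids of comparable size and
the usual penalty, we have $\beta=O(p^2n)$. If, as is usual in this situation,
the matrix of $r$ has $O(p^2n^2)$ non-zero entries per patch, the cost per
patch is $O(n^4+pn^{7/2}+p^3n^{5/2})$, apart from the coarse solves. This is
within the order $O(n^4+p^3n^3)$ of one FD solve and one product with the
assembled matrix $A$.

\section{Conclusions}
\label{sec:7}

For three-dimensional patches that meet face to face with matching
parameterizations and a common degree, the SIPG system can be preconditioned
with the same robustness that FD has on a single patch. The knot vectors,
penalties and coefficient jumps do not enter the bound. For bounded vertex
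valence, comparable univariate dimensions and algebraically graded knots, the
cost outside the coarse problem is $O(p)$ per unknown, up to logarithmic
factors. For general interfaces and degrees, a uniform bound holds at the
higher cost stated in Theorem~\ref{thm:general}.

We do not know whether the factor $1+\Lambda$ can be removed for strongly
varying degrees, or whether general interfaces admit a uniform preconditioner
of nearly linear cost. We have not optimized the constants or studied rounding
errors, and we report no numerical experiments. It therefore remains to be seen
from which problem size on the solver is faster than existing IETI-DP methods.

\end{document}
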